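# On the Limits of Graphical Tests for Nonparametric Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the identifiability of a causal effect in a recursive nonparametric model can be decided by tracing paths in its diagram. We first give a complete criterion in the style of the back-door criterion. The investigator proposes one set of nodes for each relevant confounded component, and each proposal is checked in linear time.

We then show that path tracing alone falls far short, even for one treatment and one outcome. Deciding identifiability is P-complete. Without any complexity assumption, a complete test for $n$-variable diagrams that combines polynomial-size path tests by "and" and "or" has length $2^{\Omega(n/\log^3 n)}$, while $2^{O(n)}$ suffices. If such tests are nested, still without negation, they need $\Omega(n/\log^5 n)$ rounds, while $O(n)$ suffice. No fixed sentence built from path conditions, negation, and quantifiers over nodes is complete either. These bounds hold already for bow-free diagrams in which every direct effect is identifiable. Finally, under the strong exponential time hypothesis, the optimal exponent of the running time on general diagrams is two.

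## 1 Introduction

Suppose that six observed variables are generated as follows:

$$W=f_1(U_1,U_2),\qquad W'=f_2(W),\qquad X=f_3(W',U_1), \tag{1}$$

$$Z_1=f_4(X,U_3),\qquad Z_2=f_5(U_2,U_3),\qquad Y=f_6(Z_1,Z_2). \tag{2}$$

The functions are unknown. Each also takes a private disturbance, which we do not display, and all disturbances are independent. Writing $\leftrightarrow$ for a shared disturbance, we obtain the diagram

$$W\to W'\to X\to Z_1\to Y\leftarrow Z_2,\qquad X\leftrightarrow W\leftrightarrow Z_2\leftrightarrow Z_1. \tag{3}$$

Let $P(y|\hat x)$ denote the distribution of $Y$ when $X$ is set to $x$. In this model it is identifiable. It ceases to be so if $W'$ and $Z_2$ share a disturbance, and it becomes identifiable again if we then measure an unconfounded mediator between $W'$ and $X$. The verdict thus depends on features upstream of the treatment. How much work does it take, in general, to read the verdict off the diagram?

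[Pearl 2011] proposed to settle such questions by inspection. That paper offers a calculus whose premises are $d$-separation conditions, the back-door criterion, and two short catalogs of identifying and nonidentifying patterns. It also observes that adding a link never helps identification, so that nonidentifiability is a monotone property of the diagram.

Much of this program has been carried out. One path condition decides whether the effect of a variable on all the others is identifiable [Tian & Pearl 2002]. Adjustment sets and front-door sets can be found by linear-time graph searches [van der Zander et al. 2019, Wienöbst et al. 2024], and many further tasks reduce to reachability [Wienöbst et al. 2025]. The general problem has a complete polynomial-time solution [Shpitser & Pearl 2006, Huang & Valtorta 2008], but that solution is a recursion, which repeatedly shrinks the diagram and searches it again. The runs of this algorithm are studied in [Lodato et al. 2026], and related design problems are NP-hard [Akbari et al. 2022]. We know of no earlier lower bound for the basic decision problem, and hence of nothing that excluded a shortcut.

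We find that identifiability can always be *verified* by inspection, once suitable sets of nodes are proposed (Theorem 2). It cannot in general be *decided* that way:

1. The decision problem is P-complete (Theorem 3).
2. Without negation, polynomial-size path tests must be combined in nearly exponential number, or nested to nearly linear depth (Theorem 4). In this sense the depth of the known recursion is optimal up to logarithmic factors.
3. With negation and quantifiers over nodes, there is still no complete path criterion of fixed length (Theorem 5).
4. Under the strong exponential time hypothesis, the problem needs nearly quadratic time, and nearly quadratic time suffices (Theorem 6).

The second and third results are unconditional. The first three hold for diagrams whose linear versions are fully identified, so the difficulty appears only when linearity is dropped.

All four rest on one construction, which makes a diagram carry out an arbitrary chain of deductions. The methods then applied to it come from circuit complexity and finite model theory, and are credited where they are used.

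## 2 Verifying Identifiability

### 2.1 Definitions and Notation

#### 2.1.1 Models and Diagrams

A *diagram* $G$ has one node for each observed variable and two kinds of *links*: arrows, which form no directed cycle, and confounding arcs $\leftrightarrow$. Each variable is an unspecified function of its parents, a private disturbance, and one disturbance for each incident arc. The disturbances are independent, and the observed variables have finite but unspecified ranges. A *bow* is a pair of nodes joined by both an arrow and an arc. We write $G[T]$ for the subdiagram induced by $T$. Logarithms are to base 2.

For disjoint sets $X$ and $Y$, the effect $P(y|\hat x)$ is the distribution of $Y$ after the equations for $X$ are replaced by $X=x$.

**Definition 1** (*identifiability*) *An effect is identifiable in $G$ if any two choices of functions and disturbance distributions that generate the same positive observed distribution give it the same value.* □

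The *direct effects* on a variable are given by its distribution when all other observed variables are held fixed.

#### 2.1.2 Districts and Hedges

A set $T$ is *arc-connected* if the arcs of $G[T]$ connect it. The *districts* of $T$ are its maximal arc-connected subsets. Let $Y^*$ consist of $Y$ and all nodes with a directed path to $Y$ that contains no node of $X$.

**Definition 2** (*hedge*) *A hedge for a district $D$ of $Y^*$ is an arc-connected set $F\supsetneq D$ in which every node of $F\setminus D$ has a child in $F$.* □

By acyclicity, the last condition says that every node of $F$ has a directed path to $D$ inside $F$. We use the following form of the completeness theorem.

**Theorem 1** [Shpitser & Pearl 2006, Huang & Valtorta 2008] *The effect $P(y|\hat x)$ is identifiable if and only if no district of $Y^*$ has a hedge.*

Every hedge contains a node of $X$. Indeed, since $D$ is a district, $F$ contains a node outside $Y^*$, and a directed path from that node to $D$ must meet $X$.

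### 2.2 A Complete Criterion

**Definition 3** (*shielding*) *Let $S$ be a set of nodes. An $S$-walk starts in $X$, leaves each node of $S$ along an outgoing arrow, and leaves every other node along a confounding arc. The set $S$ shields $D$ if no $S$-walk enters $D$ or visits the same node of $S$ twice.* □

Shielding can be checked in linear time. Form the directed graph of permitted steps, and compute the part reachable from $X$ and its strong components. No node of $D$ may be reachable, and no reachable node of $S$ may lie on a cycle.

**Theorem 2** *For any disjoint sets $X$ and $Y$, the effect $P(y|\hat x)$ is identifiable if and only if every district of $Y^*$ is shielded by some set.*

**Proof.** Suppose $D$ has a hedge $F$, and let $S$ be arbitrary. Start at a node of $F\cap X$. From a node of $S\setminus D$, move to a child in $F$. From a node outside $S\cup D$, take the first step of a shortest arc path to $D$ inside $F$. If this walk never enters $D$, it continues forever. It cannot eventually avoid $S$, since its distance to $D$ would then decrease forever. It therefore visits some node of $S$ twice. In either case $S$ does not shield $D$.

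Conversely, suppose $D$ has no hedge. Start with the set $T$ of all nodes, and apply the following operations, one at a time, for as long as possible:

- Remove a node of $T\setminus D$ that has no child in $T$, and put it in $S$.
- Remove a district of $T$ that does not contain $D$.

At termination, $T$ either equals $D$ or is a hedge for it. Hence every node outside $D$ is removed, including every node of $X$.

A permitted step from a node of $S$ leads to a node removed strictly earlier. A permitted step from any other removed node leads to a node removed no later. An $S$-walk therefore never enters $D$ and never returns to a node of $S$. □

The removal process is that of the known identification algorithms. The usual certificate records the whole order of removal, as in the fixing sequences of [Richardson et al. 2023]. Theorem 2 shows that the order can be forgotten: one bit per node is enough for each district.

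### 2.3 Applying the Criterion: Examples

1. In the front-door diagram $X\to Z\to Y$, $X\leftrightarrow Y$, the districts are $\{Z\}$ and $\{Y\}$. The empty set shields $\{Z\}$. The set $\{X\}$ shields $\{Y\}$, because the walk moves to $Z$ and stops.
2. In diagram (3), the empty set shields $\{Y\}$. The set $\{W\}$ shields $\{Z_1,Z_2\}$, because the walk $X\leftrightarrow W\to W'$ cannot continue.
3. If we add $W'\leftrightarrow Z_2$ to (3), the nodes other than $Y$ form a hedge for $\{Z_1,Z_2\}$.
4. If we then insert an unconfounded mediator on $W'\to X$, the set $\{W,W'\}$ shields $\{Z_1,Z_2\}$.

These are the verdicts stated in the introduction.

## 3 Limits of Graphical Tests

From now on, $X$ and $Y$ are single variables. A diagram is *identifying* if $P(y|\hat x)$ is identifiable in it, and *nonidentifying* otherwise.

### 3.1 Diagrams That Carry Out Deductions

**Definition 4** (*rule system*) *A rule system consists of:*

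- *a finite ordered set of atoms, some of which are goals;*
- *a set of bodies, each a list of at most two atoms;*
- *a set of rules $\alpha\Leftarrow\beta$, where $\beta$ is a body whose atoms all precede the atom $\alpha$.*

*An atom $\alpha$ is derivable if there is a rule $\alpha\Leftarrow\beta$ in which all atoms of $\beta$ are derivable. The empty body always qualifies.* □

The *diagram of a rule system* has nodes $X,Y,Z_1,Z_2,W$, a node $A_\alpha$ for each atom, and two nodes $B_\beta,B'_\beta$ for each body. Its arcs are

$$X\leftrightarrow W\leftrightarrow Z_2\leftrightarrow Z_1,\qquad A_\alpha\leftrightarrow Z_2,\qquad B_\beta\leftrightarrow B'_\beta\leftrightarrow Z_2. \tag{4}$$

Its arrows are:

1. $X\to Z_1\to Y\leftarrow Z_2$;
2. $W\to A_\alpha$ for each goal $\alpha$;
3. $A_\alpha\to B_\beta$ for each rule $\alpha\Leftarrow\beta$;
4. $B_\beta\to A_\alpha$ and $B'_\beta\to A_{\alpha'}$, where $\alpha$ is the first and $\alpha'$ the last atom of $\beta$. If $\beta$ is empty, both arrows point to $X$.

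Atoms decrease along directed paths, so the diagram is acyclic. It elaborates the confounding path $X\leftrightarrow Z_2\leftrightarrow Z_1$ of Figure 6 in [Pearl 2011], a bow-free example of nonidentifiability. That paper also points out that identifying each link of a diagram need not identify a total effect. We shall work within the following class.

**Definition 5** (*locally identifying*) *A diagram is locally identifying if every direct effect is identifiable, and so is the effect of any set of variables on any single variable other than $Y$.* □

Such a diagram has no bow, since a bow is a hedge for a direct effect. Its linear Gaussian model is also fully identified. By [Drton et al. 2011], the linear parametrization is injective unless some arc-connected set of two or more nodes has a member that all the others reach by directed paths inside the set. Such a set would again be a hedge for a direct effect.

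**Lemma 1** *The diagram of a rule system is locally identifying. It is nonidentifying if and only if some goal is derivable.*

**Proof.** A hedge for an effect on a single variable lies among that variable and its ancestors, and it contains an arrow. There is none for $Z_2$, which has no parents. For a variable other than $Y$ and $Z_2$, the hedge would exclude $Y$ and $Z_2$. By (4), it would lie within one of

$$\{Z_1\},\qquad \{X,W\},\qquad \{A_\alpha\},\qquad \{B_\beta,B'_\beta\},$$

and none of these contains an arrow. The direct effects on $Y$ are identifiable because $Y$ has no arcs. This proves the first assertion.

For the effect of $X$ on $Y$, we have $Y^*=\{Y,Z_1,Z_2\}$. Only the district $\{Z_1,Z_2\}$ can have a hedge.

Suppose $F$ is such a hedge. It contains $X$, hence the only arc-neighbor $W$ of $X$, and hence a child $A_\alpha$ of $W$, where $\alpha$ is a goal. We show by induction on the order of atoms that $A_\alpha\in F$ implies that $\alpha$ is derivable. The node $A_\alpha$ has a child $B_\beta\in F$, so $\alpha\Leftarrow\beta$ is a rule. The only arc-neighbor $B'_\beta$ of $B_\beta$ also belongs to $F$. Each of these two nodes has just one child, which must belong to $F$. Thus all atoms of $\beta$ have their nodes in $F$, and they are derivable by induction.

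Conversely, suppose a goal is derivable. Let $F$ contain $X,W,Z_1,Z_2$, the nodes of all derivable atoms, and both nodes of every body whose atoms are all derivable. This set is arc-connected by (4), and each member other than $Z_1,Z_2$ has a child in it. It is a hedge. □

Adding isolated nodes affects neither assertion, so we may pad these diagrams to any larger size.

**Theorem 3** *Deciding whether $P(y|\hat x)$ is identifiable is P-complete under logarithmic-space reductions. It remains P-hard on locally identifying diagrams.*

**Proof.** The removal process of Section 2.2 decides the problem in polynomial time.

Evaluating a topologically ordered Boolean circuit with gates of fan-in at most two is P-complete [Ladner 1975]. Given such a circuit, introduce atoms $(g,0)$ and $(g,1)$ for each gate or input $g$. Give each gate one rule for each row of its truth table. For an input $g$ with value $c$, give $(g,c)$ a rule with empty body. Then $(g,c)$ is derivable exactly when $g$ has value $c$.

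Take $(\text{output},0)$ as the only goal. By Lemma 1, the diagram is identifying exactly when the circuit outputs 1. The diagram can be written down in logarithmic space. □

Since $d$-separation reduces to reachability, it lies in the class NL. Unless $\mathrm{P}=\mathrm{NL}$, therefore, no auxiliary graph constructible in logarithmic space turns identifiability into a $d$-separation question. The next two subsections give bounds that need no such assumption.

### 3.2 Combinations of Path Tests

Fix a set of $n$ nodes, including $X$ and $Y$.

**Definition 6** (*path test*) *A path test is a directed network of states, with a start and a finish. Each transition is either unconditional or labeled by a possible link. The test fires on $G$ if the finish can be reached using only unconditional transitions and transitions whose labels belong to $G$. Its size is the number of states plus transitions.* □

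Directed paths and confounding paths are detected by tests of size $O(n^2)$. So is $d$-connection between given sets, in $G$ or in a subgraph $G_{\overline X\underline Z}$ of the causal calculus: a state records the current node and whether the walk arrived with an arrowhead. The presence of a fixed pattern anywhere in $G$ is a test of polynomial size.

**Definition 7** (*schemes and procedures*) *A scheme is a formula that combines path tests by "and" and "or". Its length is the number of occurrences of tests.*

*A procedure performs any number of path tests in each of several rounds. A transition may also be labeled by a test from an earlier round, and is then usable if that test fired. One test in the last round gives the verdict.*

*A scheme or procedure is correct on $G$ if it fires exactly when $G$ is nonidentifying.* □

By De Morgan's laws, schemes also cover all "and/or" combinations of *blocked-path* conditions for identifiability.

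**Theorem 4** *Fix $\kappa\ge3$, allow path tests of size at most $n^\kappa$, and let $n$ be large.*

*(a) Every scheme that is correct on all locally identifying diagrams has length $2^{\Omega(n/\log^3n)}$. Some scheme of length $O(n3^n)$ is correct on all diagrams.*

*(b) Every procedure that is correct on all locally identifying diagrams has $\Omega(n/\log^5n)$ rounds. Some procedure with $n+3$ rounds is correct on all diagrams.*

The lower bounds use the rank method of [Razborov 1990]. Pebbling was applied to monotone computation by [Raz & McKenzie 1999] and [Chan & Potechin 2014]. The matrix below specializes ideas of [Pitassi & Robere 2017] and [de Rezende et al. 2020], who connect rank to reversible pebbling. We give a direct argument that keeps the diagram small.

**Proof of the upper bounds.** For (a), take the "or", over pairs $\emptyset\ne D\subset F$ with $X\in F\setminus D$, of the conjunction of three conditions:

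- every node of $D$ reaches $Y$ by a directed path avoiding $X$;
- both $D$ and $F$ are arc-connected;
- every node of $F$ reaches $D$ by a directed path inside $F$.

Each conjunction takes $O(n)$ tests. A district and its hedge satisfy it. Conversely, if it holds and $D'$ is the district of $Y^*$ containing $D$, then $F\cup D'$ is a hedge for $D'$.

For (b), compute $Y^*$ in the first round. In the second, compute the district $D_u$ of each node $u$, taking $D_u=\emptyset$ if $u\notin Y^*$. Let $T_0(u)$ be the set of all nodes. Let $T_{i+1}(u)$ consist of the nodes that reach $D_u$ inside $T_i(u)$ both by a directed path and by an arc path. Each step takes one round, and the sequence is constant from step $n$ on. Its limit contains every hedge for $D_u$, and is itself a hedge unless it equals $D_u$. The last round tests whether $X\in T_n(u)$ for some $u$. □

**Proof of the lower bounds.**

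**Step 1, reduce to formulas in the links.** For a test of size $s$, let $\Phi_i(p,q)$ say that state $q$ is reachable from state $p$ in at most $2^i$ steps. Then $\Phi_0(p,q)$ is a constant or an "or" of at most $s$ labels, and

$$\Phi_{i+1}(p,q)=\bigvee_{p'}\big(\Phi_i(p,p')\wedge\Phi_i(p',q)\big). \tag{5}$$

The test is thus an "and/or" formula with at most $s(2s)^{\lceil\log s\rceil}=2^{O(\log^2n)}$ occurrences of labels.

By substitution, a scheme of length $\ell$ gives a formula with $\ell\,2^{O(\log^2n)}$ occurrences of links. A procedure with $r$ rounds gives one with $2^{O(r\log^2n)}$ occurrences. It suffices to show that every "and/or" formula that is correct on locally identifying diagrams has $2^{\Omega(n/\log^3n)}$ occurrences of links.

**Step 2, choose a graph that is hard to pebble.** In the pebble game on a directed acyclic graph, a pebble may be placed on a vertex whose parents all carry pebbles, and may be removed at any time. By [Paul et al. 1977], for every large $k$ there is such a graph $\Gamma$, with $k$ vertices and indegree at most two, that has a vertex $t$ which cannot be pebbled from the empty configuration using at most $d$ pebbles at a time, where $d=\Theta(k/\log k)$.

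Write $\mathrm{pa}(v)$ for the parents of $v$ in $\Gamma$. A *reversible move* adds $v$ to, or removes it from, a configuration $C\supseteq\mathrm{pa}(v)$. Let $\mathcal C$ be the family of configurations reachable from $\emptyset$ by reversible moves through sets of size at most $d$. Reversible moves are legal in the pebble game, so no member of $\mathcal C$ contains $t$.

**Step 3, construct two families of diagrams.** Put $m=\lceil8k/d\rceil+1$. Take as atoms the pairs $(v,i)$ with $v\in\Gamma$ and $i\in[m]$, ordered compatibly with $\Gamma$. For each $v$ and each assignment $j\in[m]^{\mathrm{pa}(v)}$, take a body $\beta(v,j)$ listing the atoms $(u,j_u)$, $u\in\mathrm{pa}(v)$. The candidate rules are

$$(v,i)\Leftarrow\beta(v,j). \tag{6}$$

All diagrams below have these same atoms and bodies, and so have $O(km^2)=O(k\log^2k)$ nodes. Choose $k=\Theta(n/\log^2n)$ so that they fit in $n$ nodes, and pad them. Then $d=\Theta(n/\log^3n)$.

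For $a\in[m]^k$, let $G_a$ have the single goal $(t,a_t)$ and, for each $v$, the single rule (6) with $i=a_v$ and $j=a|_{\mathrm{pa}(v)}$. Every atom $(v,a_v)$ is derivable, so $G_a$ is nonidentifying.

For $b\in[m]^k$, let $H_b$ have the single goal $(t,b_t)$ and all rules (6) except those with

$$i=b_v\quad\text{and}\quad j_u\ne b_u\ \text{ for every }u\in\mathrm{pa}(v).$$

Every remaining rule for $(v,b_v)$ has an earlier atom $(u,b_u)$ in its body. By induction, none of these atoms is derivable, so $H_b$ is identifying.

For a link $\lambda$, define the rectangle

$$R_\lambda=\{a:\lambda\in G_a\}\times\{b:\lambda\notin H_b\}.$$

It is empty unless $\lambda$ is a goal arrow or a rule arrow. For a goal arrow, all its pairs satisfy $a_t\ne b_t$. For the arrow of a rule (6), all its pairs satisfy

$$a_v=b_v,\qquad a_u\ne b_u\ \text{ for every }u\in\mathrm{pa}(v). \tag{7}$$

**Step 4, bound the formula by ranks.** Suppose a formula with $L$ occurrences of links is true on every $G_a$ and false on every $H_b$. Assign the rectangle of all pairs $(a,b)$ to its root. At an "or", divide the rows according to the first true subformula. At an "and", divide the columns according to the first false subformula.

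Each subformula is then true on its rows and false on its columns. A constant leaf receives an empty rectangle, and a leaf $\lambda$ receives a subrectangle of $R_\lambda$. The leaf rectangles partition all pairs. Hence every real matrix $M$ indexed by these pairs satisfies

$$\operatorname{rank}M\le L\,\max_\lambda\operatorname{rank}(M|_{R_\lambda}). \tag{8}$$

**Step 5, choose the matrix.** Let

$$M(a,b)=\sum_{C\in\mathcal C}(-1)^{|C|}\prod_{v\notin C}\mathbf 1[a_v=b_v]. \tag{9}$$

Up to sign, the term for $C$ is a tensor product with the all-ones matrix at vertices in $C$ and the identity elsewhere. It has rank $m^{k-|C|}$. If $C\neq\emptyset$, it annihilates the $k$-fold tensor power of the space of vectors in $\mathbb R^m$ that sum to zero. Thus $M$ is the identity on that tensor power, and

$$\operatorname{rank}M\ge(m-1)^k.$$

On the rectangle of a goal arrow, every term of (9) vanishes, because $t\notin C$ and $a_t\ne b_t$.

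On the rectangle of a rule arrow, (7) shows that only terms with $C\supseteq\mathrm{pa}(v)$ survive. Since $a_v=b_v$, the terms for $C$ and $C\triangle\{v\}$ cancel whenever both configurations belong to $\mathcal C$. They differ by a reversible move, so the partner of $C$ can be missing only if $|C|=d$. Therefore

$$\operatorname{rank}(M|_{R_\lambda})\le\binom kd m^{k-d}.$$

Now $\binom kd\le(ek/d)^d$ and $(1-1/m)^k\ge e^{-k/(m-1)}\ge e^{-d/8}$. Substituting in (8) gives

$$L\ \ge\ \Big(1-\frac1m\Big)^k\Big(\frac{md}{ek}\Big)^d\ \ge\ \big(8e^{-9/8}\big)^d\ \ge\ 2^d. \tag{10}$$

Since $d=\Theta(n/\log^3n)$, this completes the proof. □

### 3.3 Criteria with Negation

A criterion for a monotone property may still use negation along the way, as in "condition on every node that is not a descendant of $X$". We now allow this.

**Definition 8** (*path sentence*) *A path sentence is built from the relations $u\to v$, $u\leftrightarrow v$ and $u=v$, and the constants $X$ and $Y$. It may use "and", "or", "not", quantifiers over nodes, and path clauses. A path clause says that one tuple of nodes can be reached from another by steps satisfying a previously constructed formula. Parameters and arbitrary nesting are allowed.* □

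This is first-order logic with transitive closure. It expresses $d$-separation given any definable set, containment of any finite list of patterns, and the condition of [Tian & Pearl 2002]. It also expresses the existence of an adjustment set, because one canonical set can be tested [van der Zander et al. 2019].

**Theorem 5** *For every large $n$, there are two locally identifying diagrams on $n$ nodes, exactly one of them identifying, that agree on all first-order sentences of quantifier depth at most $c\sqrt n/\log^{3/2}n$. Here $c>0$ is an absolute constant. Consequently, no path sentence characterizes identifiability, even among locally identifying diagrams.*

Parity constructions of the kind we use go back to [Immerman 1981] and [Cai et al. 1992]. Layered versions appear in [Berkholz & Nordström 2016] and [Grohe et al. 2023]. We separate the layers by multiplication in a finite field.

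A *linear circuit* has source wires and gate wires. Each gate wire is the sum over $\mathbb F_2$ of zero, one, or two distinct earlier wires. A *solution* assigns values to all wires and satisfies all gate equations, with arbitrary values on the sources.

**Lemma 2** *For every large $q$, there is a linear circuit with $O(q^2\log^3q)$ wires and a distinguished wire $t$ that has the following property. Starting with the value 1 on $t$, one can answer any $q-1$ successive requests for wire values so that every requested source receives 0 and the values given so far always extend to a solution.*

**Proof.** Choose $w=2\cdot3^j$ between $10q\log q$ and $30q\log q$. Represent $\mathbb F_{2^w}$ using the irreducible polynomial $\xi^w+\xi^{w/2}+1$. Multiplication by a fixed field element has a linear circuit with $O(w\log^2w)$ wires. To obtain it, fix one factor in the bilinear polynomial multiplication algorithm of [Schönhage 1977], and reduce modulo the trinomial with $O(w)$ additions.

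Stage 0 consists of $w$ sources, representing an element $y_0$. For $s=1,\dots,q+1$, stage $s$ computes $y_s=\gamma_sy_{s-1}$ on new wires, where the $\gamma_s$ are independent uniform nonzero elements. Let $t$ be an output wire of the last stage. The number of wires is at most some $N=O(q^2\log^3q)$. Every wire is a linear form in $y_0$, and $t$ is a nonzero form.

We claim that the multipliers can be chosen so that the following holds.

(∗) For each $s\ge1$, no nonzero sum of at most $q$ wires from stages below $s$ equals a sum of at most $q$ wires from stages above $s$.

Fix all multipliers except $\gamma_s$. A sum of the first kind is then a fixed form $\mu(y_{s-1})$, and one of the second kind is a fixed form $\nu(y_s)$. If $\nu\ne0$, the form $y\mapsto\nu(\gamma_sy)$ is uniform among nonzero forms. It therefore equals a given nonzero $\mu$ with probability $1/(2^w-1)$. The probability that (∗) fails is at most

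$$\frac{(q+1)(N+1)^{2q}}{2^w-1}<1$$

for large $q$. Fix multipliers satisfying (∗).

At any time, let $s$ be the highest stage that contains no assigned wire. At most $q$ wires are ever assigned, so $s$ exists and $s\ge1$. We maintain two conditions: the assigned values extend to a solution, and all assigned wires below stage $s$ have value 0. Both hold initially.

If the requested wire lies in stage $s$ or above, answer from a solution extending the current values. The index $s$ does not increase, so both conditions persist.

If it lies below stage $s$, answer 0. By (∗), the span of the assigned wires below $s$, including the new one, meets the span of those above $s$ only in zero. There is therefore a linear functional on the space of forms that vanishes on the first span and agrees with the previous solution on the second. Every such functional is evaluation at some $y_0$, which gives the required solution.

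Sources always lie below stage $s$, so they receive 0. □

**Proof of Theorem 5.** Apply Lemma 2 with $q=2r+1$. Form a rule system with atoms $(\omega,0)$ and $(\omega,1)$ for each wire $\omega$. For each assignment $j$ to the inputs of $\omega$, listed in a fixed order, include the rule

$$\Big(\omega,\sum_u j_u\Big)\Leftarrow\big((u,j_u)\big)_u. \tag{11}$$

A source has no inputs, so its only rule derives $(\omega,0)$ from the empty body. The derivable atoms are exactly the atoms $(\omega,0)$.

Let $G_0$ have the single goal $(t,0)$, and let $G_1$ have the single goal $(t,1)$. By Lemma 1, both are locally identifying, and only $G_1$ is identifying.

The *support* of an atom node or body node is the set of wires it mentions, which has size at most two. Other nodes have empty support. Let $z$ be an assignment supplied by Lemma 2. On the nodes whose supports are assigned, define a shift that replaces each atom $(\omega,i)$ by $(\omega,i+z_\omega)$.

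The shift is an involution. It fixes $X$ and $Y$ and preserves the arcs and the arrows out of body nodes. It preserves the presence and absence of rule arrows, because $z$ satisfies the gate equations and vanishes on sources. It exchanges the two goal arrows, because $z_t=1$. It is thus an isomorphism between the subdiagrams of $G_0$ and $G_1$ induced by these nodes.

Now play the Ehrenfeucht–Fraïssé game on $G_0$ and $G_1$. When the opponent chooses a node in either diagram, request the wires in its support and respond with its shift. After $r$ rounds, at most $2r=q-1$ requests have been made, and the chosen pairs form a partial isomorphism. By the Ehrenfeucht–Fraïssé theorem [Immerman 1999], the diagrams agree on all sentences of quantifier depth at most $r$. They have $O(r^2\log^3r)$ nodes, and padding gives the first assertion.

Finally, on $n$-node diagrams, a path clause over $a$-tuples can be eliminated by at most $a\lceil\log n\rceil$ halvings as in (5). Each halving adds $a$ to the quantifier depth. A fixed path sentence is therefore equivalent, on these diagrams, to a first-order sentence of depth $O(\log n)$. For large $n$, it cannot distinguish $G_0$ from $G_1$. □

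Shielding by a given set can be expressed with path clauses. Theorems 2 and 5 together show that path sentences become complete when one quantifier over sets is added, and are incomplete without it.

### 3.4 Running Time

Testing $d$-separation takes linear time. Identifiability appears to require a separate computation for each district, and we now give evidence that this repetition cannot be avoided.

In the *orthogonal vectors* problem, we are given two lists of $N$ vectors in $\{0,1\}^h$ and ask whether some pair, one from each list, has disjoint supports. An algorithm running in time $N^{2-\varepsilon}h^{O(1)}$, for any $\varepsilon>0$, would refute the strong exponential time hypothesis [Williams 2005].

**Theorem 6** *For diagrams with $E$ nodes and links in total, identifiability of $P(y|\hat x)$ can be decided in time $O(E^2\log^2E)$. Under the strong exponential time hypothesis, it cannot be decided in time $O(E^{2-\varepsilon})$ for any $\varepsilon>0$.*

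**Proof.** For each district $D$, repeatedly delete a node outside $D$ that has no remaining child or no remaining arc path to $D$. No node of a hedge is ever deleted, and the final set is a hedge unless it equals $D$.

It is enough to examine every node once, and to reexamine the parents and arc-neighbors of each deleted node. This makes $O(E)$ examinations. Maintain the number of remaining children of each node. Maintain arc-connectivity with the structure of [Holm et al. 2001], which supports updates and queries in amortized time $O(\log^2E)$. Each district then takes time $O(E\log^2E)$, which gives the upper bound.

For the lower bound, introduce atoms $\alpha_1,\dots,\alpha_h$, each with a rule whose body is empty. For each vector $q$ in the second list, add a chain of at most $h+1$ atoms whose last member is a goal, derivable exactly when all $\alpha_i$ with $q_i=1$ are. Modify the diagram of this system as follows:

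1. Delete $Z_1$ and the arcs $A_{\alpha_i}\leftrightarrow Z_2$.
2. Replace $Z_2\to Y$ by $Z_2\to X$.
3. For each vector $p$ in the first list, add a node $C_p$ with $X\to C_p\to Y$ and $C_p\leftrightarrow Z_2$. Add $C_p\leftrightarrow A_{\alpha_i}$ whenever $p_i=0$.

The result is acyclic and has size $O(Nh)$. The districts of $Y^*$ are $\{Y\}$, which has no hedge, and the singletons $\{C_p\}$.

A hedge for $\{C_p\}$ contains no other node $C_{p'}$, since $C_{p'}$ is not an ancestor of $C_p$. It can therefore contain $A_{\alpha_i}$ only if $p_i=0$. The induction in Lemma 1 then shows that some goal is derivable using only the atoms $\alpha_i$ with $p_i=0$.

Conversely, if a goal is so derivable, apply the hedge construction of Lemma 1 to this restricted system, with $C_p$ in place of $Z_1$. The node $Z_2$ now has the child $X$, so the resulting set is a hedge for $\{C_p\}$.

The diagram is thus nonidentifying exactly when an orthogonal pair exists. □

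## 4 Extensions and Limitations

The lower bounds concern the task of deciding whether an effect is identifiable. They pass to any problem that contains this one, including identification with surrogate experiments and the evaluation of conditional policies. They are worst-case statements about constructed diagrams, and do not diminish the usefulness of the back-door and front-door criteria where those apply.

Theorem 4 does not allow negation. Extending part (a) to unrestricted Boolean formulas would separate P from NC, which is a major open problem. Theorem 5 allows negation, but requires the criterion to be stated in terms of the diagram alone, without an external numbering of its nodes. The lower bound in Theorem 6 is conditional, and its diagrams need not be locally identifying.

Two quantitative gaps remain. We have not determined whether the logarithmic factors in Theorem 4 can be removed, and in particular whether the shortest complete scheme has length $2^{\Theta(n)}$. The quantifier depth needed in Theorem 5 lies between $n^{1/2-o(1)}$ and $n$.

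## References

[Akbari et al. 2022] Akbari, S., Etesami, J., and Kiyavash, N., "Minimum cost intervention design for causal effect identification," *Proceedings of ICML*, 2022.

[Berkholz & Nordström 2016] Berkholz, C., and Nordström, J., "Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps," *Proceedings of LICS*, 2016.

[Cai et al. 1992] Cai, J.-Y., Fürer, M., and Immerman, N., "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, 12, 389–410, 1992.

[Chan & Potechin 2014] Chan, S.M., and Potechin, A., "Tight bounds for monotone switching networks via Fourier analysis," *Theory of Computing*, 10, 389–419, 2014.

[de Rezende et al. 2020] de Rezende, S.F., Meir, O., Nordström, J., Pitassi, T., Robere, R., and Vinyals, M., "Lifting with simple gadgets and applications to circuit and proof complexity," *Proceedings of FOCS*, 2020.

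[Drton et al. 2011] Drton, M., Foygel, R., and Sullivant, S., "Global identifiability of linear structural equation models," *Annals of Statistics*, 39, 865–886, 2011.

[Grohe et al. 2023] Grohe, M., Lichter, M., and Neuen, D., "The iteration number of the Weisfeiler–Leman algorithm," *Proceedings of LICS*, 2023.

[Holm et al. 2001] Holm, J., de Lichtenberg, K., and Thorup, M., "Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity," *Journal of the ACM*, 48, 723–760, 2001.

[Huang & Valtorta 2008] Huang, Y., and Valtorta, M., "On the completeness of an identifiability algorithm for semi-Markovian models," *Annals of Mathematics and Artificial Intelligence*, 54, 363–408, 2008.

[Immerman 1981] Immerman, N., "Number of quantifiers is better than number of tape cells," *Journal of Computer and System Sciences*, 22, 384–406, 1981.

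[Immerman 1999] Immerman, N., *Descriptive Complexity*, Springer, New York, 1999.

[Ladner 1975] Ladner, R.E., "The circuit value problem is log space complete for P," *SIGACT News*, 7(1), 18–20, 1975.

[Lodato et al. 2026] Lodato, I., Hiranandani, S., and Iyer, A.V., "On the trajectories of the ID algorithm," arXiv:2611.25877, 2026.

[Paul et al. 1977] Paul, W.J., Tarjan, R.E., and Celoni, J.R., "Space bounds for a game on graphs," *Mathematical Systems Theory*, 10, 239–251, 1977.

[Pearl 2011] Pearl, J., "On the identification of nonparametric structural models," UCLA Department of Statistics Papers, posted 2011, escholarship.org/uc/item/4bq5r0c4.

[Pitassi & Robere 2017] Pitassi, T., and Robere, R., "Strongly exponential lower bounds for monotone computation," *Proceedings of STOC*, 2017.

[Raz & McKenzie 1999] Raz, R., and McKenzie, P., "Separation of the monotone NC hierarchy," *Combinatorica*, 19, 403–435, 1999.

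[Razborov 1990] Razborov, A.A., "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica*, 10, 81–93, 1990.

[Richardson et al. 2023] Richardson, T.S., Evans, R.J., Robins, J.M., and Shpitser, I., "Nested Markov properties for acyclic directed mixed graphs," *Annals of Statistics*, 51, 334–361, 2023.

[Schönhage 1977] Schönhage, A., "Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2," *Acta Informatica*, 7, 395–398, 1977.

[Shpitser & Pearl 2006] Shpitser, I., and Pearl, J., "Identification of joint interventional distributions in recursive semi-Markovian causal models," *Proceedings of AAAI*, 2006.

[Tian & Pearl 2002] Tian, J., and Pearl, J., "A general identification condition for causal effects," *Proceedings of AAAI*, 2002.

[van der Zander et al. 2019] van der Zander, B., Liśkiewicz, M., and Textor, J., "Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework," *Artificial Intelligence*, 270, 1–40, 2019.

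[Wienöbst et al. 2024] Wienöbst, M., van der Zander, B., and Liśkiewicz, M., "Linear-time algorithms for front-door adjustment in causal graphs," *Proceedings of AAAI*, 2024.

[Wienöbst et al. 2025] Wienöbst, M., Weichwald, S., and Henckel, L., "Linear-time primitives for algorithm development in graphical causal inference," arXiv preprint, 2025.

[Williams 2005] Williams, R., "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoretical Computer Science*, 348, 357–365, 2005.
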